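# LINEAR SYSTEMS IN WHICH ANY $n-n^{5/8+\varepsilon}$ COLUMNS CAN BE COMPLETED TO A FEASIBLE BASIS, WITH AN APPLICATION TO TRANSVERSALS OF POLYTOPES

Claude

*Autonomous unpublished manuscript*

Murty's fundamental problem asks whether given columns of a system $Ax=b$, $x\ge 0$, with $m$ equations and $n$ variables, belong to a common feasible basis. We study how many columns can be prescribed before the answer can be negative. For every $\varepsilon>0$, every sufficiently large fixed value of $n-m$, and all large $n$, we construct a bounded nondegenerate system in which any set of at most $n-n^{5/8+\varepsilon}$ columns belongs to a feasible basis. By a known counting argument, the exponent cannot be lowered below $1/2$. In geometric terms, in every sufficiently large fixed dimension there are simplicial polytopes with $n$ vertices in which any $n^{5/8+\varepsilon}$ vertices contain a facet. The best published construction gives $o(n)$ in place of $n^{5/8+\varepsilon}$, at a rate governed by the density Hales–Jewett theorem.

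## 1. Introduction

**1.1.** Let $A$ be an $m\times n$ matrix of rank $m$, put $d=n-m$, and consider

$$Ax=b,\qquad x\ge 0. \tag{1}$$

A basis $B$ is *feasible* if $B^{-1}b\ge0$. We call (1) *regular* if its set of feasible solutions is nonempty and bounded, every $m$ columns form a basis, and every basic solution has $m$ nonzero entries.

**1.2.** In Murty's problem [8], some linearly independent columns are declared *special*, and a feasible basis containing all of them is sought. He showed that this problem includes the travelling salesman problem, and gave a set covering algorithm for it. We ask how large $r$ can be if *every* choice of $r$ special columns is to have a solution.

**1.3. Theorem.** *For every $\varepsilon>0$ there is a $d_0$ with the following property. For each fixed $d\ge d_0$ and all sufficiently large $n$, there is a regular rational system (1) with $m=n-d$ in which every set of at most $n-n^{5/8+\varepsilon}$ columns is contained in a feasible basis.*

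**1.4.** The theorem limits any attempt to settle Murty's problem by testing smaller sets of special columns. Take the columns of an infeasible basis of our system as the special columns. The problem then has no solution, although it has one for every subset of at most $n-n^{5/8+\varepsilon}$ of them.

By 2.3 below, the best possible exponent, in the limit of large $d$, lies between $1/2$ and $5/8$. We do not determine it. Our proof gives $d_0=O(\varepsilon^{-19})$ and says nothing about small $d$.

## 2. Application to transversals of simplicial polytopes

**2.1. Theorem.** *For every $\varepsilon>0$ there is a $d_0$ such that, for each fixed $d\ge d_0$ and all sufficiently large $n$, some simplicial $d$-polytope with $n$ vertices has the following property: every set of at least $n^{5/8+\varepsilon}$ vertices contains the vertex set of a facet.*

**2.2.** Theorem 1.3 follows from Theorem 2.1 by Gale duality. Perturb the vertices $p_1,\dots,p_n$ so that they are rational and in general position, and so that no hyperplane through $d$ of them contains their centroid. The set

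$$\Big\{(f(p_1),\dots,f(p_n)) : f\text{ affine},\ \sum_i f(p_i)=1\Big\}$$

is a rational affine space of dimension $d$. Write it as $\{x: Ax=b\}$. This system is regular, and its feasible bases are exactly the complements of the facets. Hence a set of columns lies in a feasible basis if and only if its complement contains a facet.

Holmsen, Pach and Tverberg [6] used the same duality in studying point sets whose subsets extend to simplices containing the origin.

**2.3.** By the Upper Bound Theorem [7], a regular system has at most $2n^{d/2}$ feasible bases. A random set of $s$ columns contains a given set of $d$ columns with probability at most $(s/n)^d$. If every $n-s$ columns lie in a feasible basis, then $2n^{d/2}(s/n)^d\ge1$, so $s\ge\sqrt n/2$. This bound is known, as is its refinement to order $n^{\lceil d/2\rceil/(d-1)}$; see [2, 4, 9].

**2.4.** A *transversal* of a polytope is a set of vertices meeting every facet. The *weak chromatic number* is the least number of colours for the vertices such that no facet is monochromatic.

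**Corollary.** *The polytopes of Theorem 2.1 have no transversal of size at most $n-n^{5/8+\varepsilon}$, and their weak chromatic number is at least $n^{3/8-\varepsilon}$.*

Cyclic polytopes of even dimension need transversals of about $n/2$ vertices [6], and Novik and Zheng [9] obtained about $2n/5$ in odd dimensions $d\ge5$. Dobbins and Lee [4] proved that the proportion can tend to $1$ for every $d\ge5$. Their polytopes come from the density Hales–Jewett theorem and have sizes of Ackermann type. Their Question 1.9 asks how fast the convergence can be. For large $d$, the corollary and 2.3 place the least possible gap from $1$ between $n^{-1/2}/2$ and $n^{-3/8+\varepsilon}$.

**2.5.** Section 3 constructs a hypergraph whose edges are hard to avoid. Section 4 places a facet inside each edge, at all nodes of a tree simultaneously. Section 5 assigns the vertices at random.

Three ideas come from earlier work. Squared equations of lines, followed by a perturbation, are used to produce facets in [4]. Hypergraph containers are applied to collinearity in random subsets of grids by Balogh and Solymosi [1]. Selecting points by a polynomial with double roots is the classical argument for cyclic polytopes [5].

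The system (1) is not needed again, and we reuse its letters.

## 3. A hypergraph whose edges are hard to avoid

**3.1.** We may assume $\varepsilon\le1/4$. Define the constants

$$\gamma=\varepsilon/4,\quad i_0=\lceil 2000/\gamma\rceil,\quad R=\lceil 2i_0/\gamma\rceil,\quad D=300R^2,\quad E=34(3D)^4 .$$

Fix $d$ so large that $J=\lceil d/5\rceil$ satisfies $\gamma J/4\ge 4+E+R(E+6)$. For every integer $e$ with $0\le e\le R(E+6)$, the number $k=d-4J-e$ then satisfies

$$(1-\gamma/4)J\le k-E,\qquad k\le J. \tag{2}$$

Let $M$ be a large integer, write $[M]=\{1,\dots,M\}$, and put

$$N=M^R,\quad G=\lceil N^{15/32}\rceil,\quad g=\lceil N^{1/16}\rceil,\quad Q=\lceil N^{\gamma/200}\rceil,\quad H=\lceil M^{1/(20R)}\rceil,\quad h=2H^{16}.$$

All estimates are for sufficiently large $M$, and implied constants may depend on $\varepsilon$ and $d$. In particular, $H^{40}\le M$, $M^2\le Q$ and $h^R\le M$.

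**3.2.** Let $Y=[Q]^2\times[G]^2\times[g]$, with elements $v=(\alpha,\beta,y_0,y_1,\omega)$. Thus $N\le|Y|\le2Q^2N$. Fixing the first four coordinates gives a *cell*. Fixing only $\alpha$ and $y_0$ gives a *block*. The block containing $v$ is denoted by $\bar v$. A set $C\subset Y$ is *dense* if $|C|\ge\rho|Y|$, where $\rho=Q^{-1/2}$.

A *line* is specified by integers

$$0\le a_0,a_1\le G/Q,\qquad -G<b_0\le G,\qquad -2G<b_1\le G .$$

Its *slope* is $(a_0,a_1)$. Its elements are those at which both of the following vanish:

$$t_0=y_0-a_0\alpha-b_0,\qquad t_1=y_1-a_0\beta-a_1\alpha-b_1. \tag{3}$$

Its *band* is the larger set on which $t_0=0$. The $6G^2$ lines of any one slope partition $Y$. A line has at most one cell for each $(\alpha,\beta)$, and a band has at most one block for each $\alpha$.

A *quintuple* on a line is a sequence $(v_1,\dots,v_5)$ such that $v_1,\dots,v_4$ lie on the line, $v_5$ lies in its band, and

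$$\alpha_1=\alpha_2<\alpha_3=\alpha_4,\qquad \beta_1<\beta_2,\qquad \beta_3<\beta_4,\qquad \alpha_5\notin\{\alpha_1,\alpha_3\}.$$

The elements $v_1$ and $v_3$ determine the line.

**3.3. Lemma.** *To the elements $v$ of any set of size at most $N^2$ one can assign vectors $\ell(v)\in\{0,\dots,H-1\}^D$ with the following property. Let $B\ge 1$ be an integer, let $z$ be uniform in $\{-B,\dots,B\}^D$, and put $Z=\{v: z\cdot\ell(v)=0\}$. Then every set $T$ of $j\le8$ elements satisfies*

$$2^{-D}(DHB)^{-j}\le\Pr(T\subset Z)\le B^{-j}.$$

*Proof.* Choose the vectors successively so that any eight are linearly independent. At each step we must avoid at most $N^{14}$ subspaces, each containing at most $H^7$ grid points. This is possible because $H^D\ge N^{15}$.

For the upper bound, the $j$ equations determine some $j$ coordinates of $z$ from the others. For the lower bound, the map $z\mapsto(z\cdot\ell(v))_{v\in T}$ takes at most $(DHB)^j$ values on $\{0,\dots,B\}^D$. Take a largest fibre and subtract one of its members from all of them. This gives at least $(B+1)^D(DHB)^{-j}$ solutions in $\{-B,\dots,B\}^D$. ∎

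**3.4.** Apply the lemma independently three times:

- to $Y$ with $B_1=Q^3g$, obtaining $z_1$ and $Z_1$;
- to the set of blocks with $B_2=Q^2$, obtaining $z_2$ and $Z_2$;
- to $Y$ with $B_3=Q^3Gg$, obtaining $z_3$ and $Z_3$.

Write $z=(z_1,z_2,z_3)$. Call $v$ *active* if either $v\in Z_1$ and $\bar v\in Z_2$, or $v\in Z_3$. The function

$$\Pi_z(v)=\big[(z_1\cdot\ell(v))^2+(z_2\cdot\ell(\bar v))^2\big]\,(z_3\cdot\ell(v))^2$$

is zero at active elements and at least $1$ elsewhere.

It is a form of degree four in $z$, and each monomial in $z$ is an integer of absolute value at most $N^4$. Expand the positive and negative parts of each monomial to 17 digits in base $\Delta=\lceil N^{1/4}\rceil$. This gives

$$\Pi_z(v)=\sum_{i=1}^{E}\delta_i(z)\,\varphi_i(v),\qquad \delta_i(z)\in\{0,\dots,\Delta-1\}, \tag{4}$$

where the functions $\varphi_i$ do not depend on $z$.

A quintuple is *clean for $z$* if all three of the following hold:

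- the elements of $Z_1$ on its line are exactly $v_1,\dots,v_4$;
- the blocks of $Z_2$ in its band are exactly $\bar v_1,\bar v_3$;
- the only element of $Z_3$ in its band is $v_5$.

Each line carries at most one clean quintuple.

**3.5. Lemma.** *Fix a dense set $C$ and a slope. With probability at least $2H^{-15}$ over $z$, the set $C$ contains at least $G^2Q^{-22}$ clean quintuples of that slope.*

*Proof.* We first count all quintuples of this slope in $C$. Call a cell *heavy* if $C$ occupies at least a fraction $\rho/4$ both of the cell and of its block. The other cells contain at most $\rho|Y|/2$ elements of $C$, so there are at least $\rho Q^2G^2/2$ heavy cells.

There are $6G^2Q$ pairs consisting of a line and a value of $\alpha$, and each has at most $Q$ cells. Hence at least $\rho QG^2/4$ of these pairs have two or more heavy cells. In the same way, at least $\rho G^2/8$ lines have three or more such values of $\alpha$. Each of these lines carries at least $(\rho g/4)^4(\rho QGg/4)$ quintuples in $C$. Their total number $T$ is therefore at least $2^{-13}G^3g^5Q^{-2}$.

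Put $\sigma=B_1^{-4}B_2^{-2}B_3^{-1}$, so that $\sigma T\ge2^{-13}G^2Q^{-21}$. By Lemma 3.3, a given quintuple satisfies the first cleanliness condition with probability at least

$$2^{-D}(DHB_1)^{-4}-Q^2g\,B_1^{-5}=\Omega(H^{-4}B_1^{-4}).$$

The other two conditions similarly have probabilities $\Omega(H^{-2}B_2^{-2})$ and $\Omega(H^{-1}B_3^{-1})$. The number $T'$ of clean quintuples thus satisfies

$$\Omega(H^{-7}\sigma T)\le \mathbb E T'\le\sigma T .$$

Distinct bands of the given slope are disjoint. So two quintuples in different bands are both clean with probability at most $\sigma^2$. One band contains at most $3G$ clean quintuples of this slope. Hence

$$\mathbb E T'^2\le(\sigma T)^2+3G\,\mathbb ET'\le2(\sigma T)^2 .$$

By the Paley–Zygmund inequality, $T'\ge\mathbb ET'/2$ with probability $\Omega(H^{-14})$. Since $\mathbb ET'/2\ge G^2Q^{-22}$, the lemma follows. ∎

**3.6.** Let $k$ satisfy (2). Choose a prime $M'$ with $M<M'\le2M$. For $c\in[M]$, let $\lambda_c\in\mathbb Z^k$ consist of the least nonnegative residues of $1,c,\dots,c^{k-1}$ modulo $M'$. For $j\le k$, the first $j$ coordinates of any $j$ of these vectors form a nonsingular matrix, because its determinant is nonzero modulo $M'$.

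Put $U=\lfloor G/(2kMQ)\rfloor$, so that $U\ge G/Q^2\ge\Delta$. A triple $(z,u,u')$ is *admissible* if $u,u'\in\{0,\dots,U-1\}^k$ and the last $E$ entries of $u$ are $\delta_1(z),\dots,\delta_E(z)$. It assigns to each $c\in[M]$ the slope

$$(u\cdot\lambda_c,\ u'\cdot\lambda_c). \tag{5}$$

We define a $5J$-uniform hypergraph $\mathcal H_k$ on $[M]\times Y$. To obtain an edge, choose an admissible triple and $J$ distinct values of $c$. For each of them choose a quintuple that is clean for $z$ and has slope (5). The edge consists of the pairs $(c,v)$ with $v$ in the quintuple chosen for $c$.

**3.7.** A vertex set is *independent* if it contains no edge. We use the following consequence of Theorem A of Campos and Samotij [3].

*Let $\mathcal H$ be an $r$-uniform hypergraph on $V$, and let $0<p\le1/(8r^2)$. There is a family of at most $(|V|+1)^{8r^2p|V|}$ subsets of $V$, called containers, such that every independent set lies in a container. For each container $C$ there is a family $\mathcal G$ of sets of size at least two such that every edge inside $C$ includes a member of $\mathcal G$, and*

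$$\sum_{L\in\mathcal G}p^{|L|}\le p|V|. \tag{6}$$

**3.8. Lemma.** *Let $k$ satisfy (2), let $I\subset[M]$ have size $h$, and let $N^{5/8+2\gamma}\le s\le N$. For each $c\in I$, choose independently a uniformly random $s$-subset $S_c$ of $Y$. The probability that $\bigcup_{c}\{c\}\times S_c$ is independent in $\mathcal H_k$ is at most $Q^{-hs/5}$.*

*Proof.* Apply 3.7 on $V=I\times Y$ with $p=N^{-3/8+\gamma}$. For a container $C$, write $C_c=\{v:(c,v)\in C\}$. We claim that fewer than $h/2$ of the sets $C_c$ are dense.

Given the claim, the random set lies in any one container with probability at most $\rho^{hs/2}=Q^{-hs/4}$. The logarithm of the number of containers is $O(hQ^2N^{5/8+\gamma}\log N)=o(hs)$, and the lemma follows.

Suppose then that at least $h/2=H^{16}$ of the sets $C_c$ are dense. We construct a random edge $F\subset C$ such that

$$\Pr(L\subset F)<\frac{p^{|L|}}{p|V|}\qquad\text{whenever }|L|\ge2. \tag{7}$$

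Summing over $L\in\mathcal G$ will contradict (6).

(i) *The random edge.* Choose $z$ as in 3.4. Choose $u'$ and the first $k-E$ entries of $u$ uniformly and independently, and complete $u$ to make the triple admissible. Call $c$ *good* if $C_c$ contains at least $G^2Q^{-22}$ clean quintuples of slope (5).

The slope of $c$ depends on $z$ only through a summand of $u\cdot\lambda_c$ of size at most $2EM\Delta$. The first coordinate of $\lambda_c$ is $1$, and the first entry of $u$ is uniform. Deleting that summand therefore changes the joint distribution of $z$ and the slope by at most $2EM\Delta/U\le H^{-15}$ in total variation. By Lemma 3.5, each $c$ with $C_c$ dense is good with probability at least $H^{-15}$.

It follows that at least $J$ indices are good with probability at least $H^{-15}-JH^{-16}\ge H^{-16}$. Condition on this event. Take the first $J$ good indices, and for each choose independently a uniformly random clean quintuple of slope (5) in $C_c$. This defines $F$.

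(ii) *One index.* Suppose that $\Pr(L\subset F)>0$ and that $L$ involves $j$ indices $c$. Fix the position in its quintuple of each element of $L$. There are $O(1)$ ways to do this.

Consider one index, with $i$ elements in positions $1,\dots,4$ and $\iota\in\{0,1\}$ elements in position 5. We count the lines compatible with them, using (3):

- An element in position 5 allows at most $3G^3$ lines.
- An element in any other position allows at most $G^2$ lines, one for each slope.
- Any two elements determine $a_0$, so they allow at most $G$ lines.
- If $i\ge3$, the line is determined.

Also, the probability over $z$ that the $i$ elements lie in $Z_1$ and the $\iota$ elements lie in $Z_3$ is at most $g^{-i}(Gg)^{-\iota}$.

Thus there are $O(N^{A_1/32})$ compatible lines, and this probability is at most $N^{-A_2/32}$, with the following values.

| $(i,\iota)$ | (0,1) | (1,0) | (1,1) | (2,0) | (2,1) | (3,0) | (3,1) | (4,0) | (4,1) |
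|---|---|---|---|---|---|---|---|---|---|
| $A_1$ | 45 | 30 | 15 | 15 | 15 | 0 | 0 | 0 | 0 |
| $A_2$ | 17 | 2 | 19 | 4 | 21 | 6 | 23 | 8 | 25 |

In every case,

$$A_1-60\le-12(i+\iota),\qquad A_1-60-A_2\le-12(i+\iota)-20. \tag{8}$$

(iii) *All indices.* Removing the conditioning in (i) costs a factor of at most $H^{16}$. Given $z$, the nonsingularity noted in 3.6 shows that the $j$ slopes take any specified values with probability at most

$$U^{-2\min(j,\,k-E)}\le U^{-2j}N^{\gamma j/4}\le (Q^4G^{-2})^jN^{\gamma j/4}.$$

Here we used (2), $j\le J$ and $U^2\le N$. Given the admissible triple, a specified line is chosen at a good index with probability at most $Q^{22}G^{-2}$.

Now sum over the compatible lines at all $j$ indices. For one of the indices, retain the requirement of membership in $Z_1$ and $Z_3$, and average over $z$. Apply the second inequality of (8) to that index and the first inequality to the others. Since $G^4\ge N^{60/32}$, we obtain

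$$\Pr(L\subset F)\le H^{16}\,Q^{27j}\,N^{\gamma j/4}\,N^{-3|L|/8-5/8}.$$

We have $H^{16}|V|\le Q^3N$ and $|L|-1\ge j/2$. The ratio of this bound to the right side of (7) is therefore at most

$$Q^{27j+3}N^{\gamma j/4-\gamma(|L|-1)}\le\big(Q^{30}N^{-\gamma/4}\big)^j<1 .$$

This proves (7). ∎

## 4. Placing a facet inside each edge

**4.1. Lemma.** *Let $F$ be finite. For $\tau\in F$, suppose that numbers $f_\Lambda(\tau)$ tend to $0$ and vectors $\mu_\Lambda(\tau)\in\mathbb R^d$ tend to $\mu(\tau)$ as $\Lambda\to\infty$. Suppose that the vectors $\mu(\tau)$ span $\mathbb R^d$ and lie in an open half-space bounded by a hyperplane through the origin. Then, for large $\Lambda$, there are vectors $\zeta_\Lambda\to0$ with*

$$f_\Lambda(\tau)+\zeta_\Lambda\cdot\mu_\Lambda(\tau)\ge0\qquad(\tau\in F),$$

*where equality holds at $d$ points whose vectors $\mu_\Lambda(\tau)$ are linearly independent.*

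*Proof.* For large $\Lambda$, these inequalities define a polyhedron in $\zeta$ that contains no line. By the half-space assumption, it contains a point tending to $0$. Choose a vertex minimizing the sum of the left sides. The minimum tends to $0$, so each left side tends to $0$. Since the limit vectors span $\mathbb R^d$, the vertex tends to $0$. ∎

**4.2.** A map $w$ from a finite set to $\mathbb R^{d+1}$ is *pointed* if some linear functional is positive on its image. A subset $F$ *holds a facet* if some nonzero linear functional $f$ is nonnegative on the whole image, is positive at all points outside $F$, and vanishes at $d$ points with linearly independent vectors.

For pointed $w$, this property survives every sufficiently small perturbation of $w$. To see this, complete $f$ to a basis by $d$ further functionals, and let $\mu$ record their values. Along any sequence of maps tending to $w$, apply Lemma 4.1 on the zero set of $f$. The corrected functional remains positive at all other points.

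**4.3. Lemma.** *Let $0\le e\le R(E+6)$ and $k=d-4J-e$. Let $W\subset[M]\times Y$, and suppose that each part $W_c=W\cap(\{c\}\times Y)$ is nonempty. Let $w:W\to\mathbb R^e$ have entries that are algebraically independent over $\mathbb Q$. Then there is a pointed map $q:W\to\mathbb R^{d+1-e}$ with the following properties.*

(i) *Each $q(W_c)$ spans a space of dimension at most $E+6$, and some functional is zero on $q(W_c)$ and positive on $q(W\setminus W_c)$.*

(ii) *Every edge of $\mathcal H_k$ inside $W$ holds a facet for the map $(w,q)$.*

(iii) *The functionals in (i) and (ii), regarded as functionals on $\mathbb R^{d+1}$, can be chosen positive at $(0,\hat q)$, where $\hat q=\sum_{\tau\in W}q(\tau)$.*

*Proof.* For a parameter $\Lambda\ge1$, define functions on $W$ by

$$x=\alpha+\beta/\Lambda,\qquad y=\Lambda y_0+y_1,\qquad \xi=\beta/(4Q).$$

For a polynomial $P$, put $P^*=P(c)+\eta xP'(c)$. Since $0<x\le2Q$, we can fix $\eta>0$ so small that the following holds for every $I\subset[M]$: if $P(c)=\prod_{c'\in I}(c-c')^2$, then $P^*$ is zero on the parts indexed by $I$ and positive on the others.

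Put $K=12G^2Q^2$, and let $K'$ be a further parameter. Write $(\tilde\varphi_1,\dots,\tilde\varphi_k)=(0,\dots,0,\varphi_1,\dots,\varphi_E)$. The coordinates of $q$ are

$$(c^i)^*\quad(0\le i<2J),\qquad c^ix^2,\ \ c^i(y+\xi)\quad(0\le i<J), \tag{9}$$

$$q_i=-2\lambda_{c,i}\,x(y+\xi)+\frac K\Lambda\,\tilde\varphi_i(v)\qquad(1\le i\le k), \tag{10}$$

$$y^2+2y\xi+K'(c^{2J})^*. \tag{11}$$

There are $4J+k+1=d+1-e$ of them. One is the constant $1$, so $q$ is pointed. On a single part, all are combinations of

$$1,\quad x,\quad x^2,\quad y+\xi,\quad x(y+\xi),\quad y^2+2y\xi,\quad \varphi_1,\dots,\varphi_E .$$

The functionals $((c-c')^2)^*$ now give (i), and they satisfy (iii).

*An approximate supporting functional.* Let $F\subset W$ be an edge, arising from $(z,u,u')$. We call its $J$ parts the *chosen* parts. By Hermite and Lagrange interpolation, a combination of the functions (9) can equal any separately prescribed combination of $1,x,x^2,y+\xi$ on each chosen part.

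On a chosen part, use the line of its quintuple to define $a=\Lambda a_0+a_1$, $b=\Lambda b_0+b_1$ and

$$t=y-ax-b=\Lambda t_0+t_1-a_1\beta/\Lambda .$$

Then

$$t^2+2t\xi=y^2+2y\xi-2(ax+b)(y+\xi)+(ax+b)^2 .$$

Let $P_0$ be the monic polynomial of degree $2J$ with double roots at the chosen indices. Start from (11), and use (9) to replace $K'(c^{2J})^*$ by $K'P_0^*$. Next add $\sum_i(\Lambda u_i+u_i')q_i$, and then a suitable combination of (9). By (4) and (5), we obtain a functional $f_\Lambda$ whose value on each chosen part is

$$f_\Lambda=t^2+2t\xi-\kappa(x-\alpha_1)(x-\alpha_3)+K\Pi_z+O(1/\Lambda). \tag{12}$$

In this proof, asymptotic notation refers to $\Lambda\to\infty$ with everything else fixed. The constant $\kappa$ is chosen for each part so that

$$\kappa(\alpha_5-\alpha_1)(\alpha_5-\alpha_3)=(t_1^2+2t_1\xi)(v_5).$$

Since $|t_1|\le3G$, we have $|\kappa|\le11G^2$.

The expression (12) tends to $0$ at the five elements of the quintuple. For the other elements of the part, note that $t_1$ is an integer and $0<\xi\le1/4$. Thus $t_1^2+2t_1\xi$ is nonnegative, and is at least $1/2$ unless $t_1=0$. There are three cases.

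- Outside the band, (12) is at least $\Lambda^2/2$ for large $\Lambda$.
- At an inactive element of the band, its limit is at least $K-11G^2Q^2>0$.
- At an active element of the band that is not in the quintuple, cleanliness gives $\alpha\in\{\alpha_1,\alpha_3\}$ and $t_1\ne0$. The limit is at least $1/2$.

*The correction.* Using (9), (10) and the coordinates of $w$, we form $4J+k+e=d$ functionals. Their values on the chosen parts are as follows:

- for each chosen part, the four functions $1,x,x^2,t+\xi$ on that part, and zero on the other chosen parts;
- the $k$ functions $\lambda_{c,i}\,x(t+\xi)+O(1/\Lambda)$;
- the $e$ coordinates of $w$.

Let $\mu_\Lambda$ be the vector of these values. It converges on $F$. We show that the limiting $5J\times d$ matrix has rank $d$.

On one quintuple, the five functions

$$1,\quad\alpha,\quad\alpha^2,\quad t_1+\xi,\quad\alpha(t_1+\xi)$$

are linearly independent. Indeed, if a combination vanishes, comparing $v_1$ with $v_2$ and $v_3$ with $v_4$ forces its last two coefficients to be zero. The three distinct values of $\alpha$ then force the others to be zero.

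Since $k\le J$, the $J$ chosen vectors $\lambda_c$ span $\mathbb R^k$. Hence the first $4J+k$ columns of the limiting matrix are independent. These columns are rational, the entries of the last $e$ columns are algebraically independent, and $5J\ge d$. So the rank is $d$.

The constant function on $F$ is a combination of the columns, so Lemma 4.1 applies. Its correction $\zeta_\Lambda\cdot\mu_\Lambda$ is $o(1)$ on the bands and $o(\Lambda)$ elsewhere in the chosen parts. For large $\Lambda$, the corrected functional therefore has all the required properties on the chosen parts. It is nonzero because its coefficient on (11) is $1$.

Fix one $\Lambda$ that works for all of the finitely many edges. The values of each corrected functional depend on $K'$ only through the term $K'P_0^*$. This term is zero on the chosen parts and positive on all the others, and there are other parts because $M>J$. A sufficiently large $K'$ thus gives both (ii) and (iii). ∎

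**4.4.** Let $X=[M]^R$. A *node of depth $i$* is the set of words in $X$ with a given prefix of length $i$. If $i<R$, the node has $M$ *children*, indexed by the next letter $c$.

Suppose that every node other than $X$ is given an injection into $Y$. The injections of the children of a node $W$ of depth $i<R$ identify $W$ with a subset of $[M]\times Y$. A subset of $W$ is *marked at $W$* if it corresponds to an edge of $\mathcal H_k$, where $k=d-4J-i(E+6)$.

**4.5. Theorem.** *For any choice of the injections, there is a simplicial $d$-polytope with vertex set indexed by $X$ in which every marked set contains a facet.*

*Proof.* For $i=1,\dots,R$, we construct a pointed map $w:X\to\mathbb R^{d+1}$ such that:

(a) every set marked at a node of depth less than $i$ holds a facet;

(b) for each node $W$ of depth $i$, the span of $w(W)$ has dimension at most $i(E+6)$, and some functional $\psi_W$ is zero on $w(W)$ and positive on $w(X\setminus W)$.

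For $i=1$, use Lemma 4.3 with $e=0$. To pass from $i$ to $i+1$, we treat the nodes $W$ of depth $i$ one at a time. Each step moves only the vectors of $W$, by an arbitrarily small amount. It therefore preserves pointedness, the facets already held (by 4.2), and every instance of (b) for a node disjoint from $W$.

Put $e=i(E+6)$. Choose an $e$-dimensional subspace $\Sigma$ with $w(W)\subset\Sigma\subset\ker\psi_W$, and identify it with $\mathbb R^e$. Perturb $w(W)$ inside $\Sigma$ so that its entries are algebraically independent. Let $q$ be given by Lemma 4.3.

Choose an isomorphism $T_0$ from $\mathbb R^{d+1-e}$ onto a complement of $\Sigma$, with $\psi_W(T_0\hat q)=1$. For $\theta>0$, define an isomorphism $T_\theta:\Sigma\oplus\mathbb R^{d+1-e}\to\mathbb R^{d+1}$ by

$$T_\theta(w_0,\ \nu\hat q+q_0)=w_0+\theta^2\nu\,T_0\hat q+\theta\,T_0q_0,$$

where $w_0\in\Sigma$, $\nu\in\mathbb R$ and $q_0\in\ker(\psi_WT_0)$. For $\tau\in W$, replace $w(\tau)$ by $T_\theta(w(\tau),q(\tau))$. The displacement tends to $0$ with $\theta$.

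Let $f$ be one of the functionals supplied by Lemma 4.3. On the new vectors of $W$, the functional $fT_\theta^{-1}$ takes the values prescribed by that lemma. For $\tau\notin W$,

$$\theta^2f\big(T_\theta^{-1}w(\tau)\big)\longrightarrow\psi_W(w(\tau))\,f(0,\hat q)>0\qquad(\theta\to0).$$

Thus, for small $\theta$, the sets marked at $W$ hold facets, and the children of $W$ satisfy (b) with $i+1$ in place of $i$. This completes the induction.

The nodes of depth $R$ are single points. Rescale the vectors by positive factors so that they lie in an affine hyperplane. By (b), they are distinct and in convex position. A small generic perturbation makes their convex hull a simplicial $d$-polytope, and it preserves (a) by 4.2. ∎

## 5. Proof of Theorem 2.1

**5.1.** Put $s_0=\lceil N^{5/8+2\gamma}\rceil$. A *$0$-tree* is a subset of $X$ of size $s_0$. An *$(i+1)$-tree* is a union of $h$ $i$-trees lying in distinct children of one node, which we call its *branching node*.

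**5.2. Lemma.** *Every $S\subset X$ with $|S|\ge s_0M^{2i}$ contains an $i$-tree.*

*Proof.* This is clear for $i=0$. Suppose it holds for $i$, and let $|S|\ge s_0M^{2i+2}$. Call a node *large* if it contains at least $s_0M^{2i}$ points of $S$. The root is large, and no node of depth $R$ is large. So every point of $S$ lies in a child that is not large, of a node that is large.

If every node had fewer than $h$ large children, there would be at most $h^R\le M$ large nodes. This would give $|S|<M^2\cdot s_0M^{2i}$, a contradiction. Hence some node has $h$ large children, and each contains an $i$-tree inside $S$. ∎

**5.3.** Choose all the injections of 4.4 independently and uniformly, and fix an $i_0$-tree $S$. Each tree in its recursive decomposition, other than the $0$-trees, consists of $s\ge s_0$ points in each of $h$ children of its branching node. By Lemma 3.8, it contains no set marked at that node with probability at most $Q^{-hs/5}$.

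The branching nodes are distinct, so these events depend on different injections and are independent. At each of the $i_0$ stages of the decomposition, the sizes $hs$ add up to $|S|$. Therefore

$$\Pr(S\text{ contains no marked set})\le Q^{-i_0|S|/5}\le N^{-2|S|}.$$

All $i_0$-trees have the same size, so there are at most $N^{|S|}$ of them. Hence the injections can be chosen so that every $i_0$-tree contains a marked set.

**5.4.** Apply Theorem 4.5 to these injections. By Lemma 5.2, every set of at least $s_0M^{2i_0}$ vertices of the resulting polytope contains a facet. By the choice of $R$,

$$s_0M^{2i_0}\le 2N^{5/8+3\gamma}.$$

Given a large $n$, take $M=\lceil n^{1/R}\rceil$, so that $n\le N\le2n$, and keep any $n$ of the vertices. They are in general position, so their convex hull is a simplicial $d$-polytope. Every facet whose vertices were all kept remains a facet. Finally, $2N^{5/8+3\gamma}\le n^{5/8+\varepsilon}$ for large $n$. This proves Theorem 2.1, and with it Theorem 1.3. ∎
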